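\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathbf{Ent}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsl{From one-variable calculus to Gentil's modified\\
logarithmic Sobolev inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page, self-contained proof of Gentil's modified logarithmic
Sobolev inequality for a probability measure on $\R^n$ with a $\mathcal C^1$,
convex and super-linear potential. The proof makes one explicit substitution in
an integral over an interval, and repeats it in each coordinate. It uses neither
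the Pr\'ekopa--Leindler inequality nor a transport map. Strict convexity and the
integrability condition on the Hessian, both assumed in the original statement,
are not needed.

\begin{center}
\textbf{R\'esum\'e}
\end{center}

Nous donnons une preuve compl\`ete, en une page, de l'in\'egalit\'e de Sobolev
logarithmique modifi\'ee de Gentil pour une probabilit\'e sur $\R^n$ dont le
potentiel est $\mathcal C^1$, convexe et sur-lin\'eaire. Elle repose sur une
substitution explicite dans une int\'egrale simple, r\'ep\'et\'ee pour chaque
coordonn\'ee, et n'utilise ni l'in\'egalit\'e de Pr\'ekopa--Leindler ni
application de transport. La stricte convexit\'e et la condition
d'int\'egrabilit\'e de la hessienne sont superflues.
\end{abstract}

\section{Introduction}

The logarithmic Sobolev inequality of Gross~\cite{Gro} bounds the entropy of a
function in terms of its gradient. For a measure $\mu$ on $\R^n$ and a function
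$g$ with $\int e^gd\mu<\infty$, write
\[
\Ent_\mu(e^g)=\int g\,e^g\,d\mu-\Big(\int e^g\,d\mu\Big)\log\int e^g\,d\mu .
\]
The inequality says that $\Ent_\mu(e^g)\le\frac12\int\|\nabla g\|^2e^gd\mu$ when
$\mu$ is the standard Gaussian measure. Bobkov and Ledoux~\cite{BL} derived it,
together with analogues for uniformly convex potentials, from the
Pr\'ekopa--Leindler inequality.

Gentil~\cite[Theorem~2.1]{Gen} found a single inequality behind these results.
Let $d\mu_\phi=e^{-\phi}dx$ be a probability measure and let
$\phi^*(\xi)=\sup_{y}\{\xi\cdot y-\phi(y)\}$. Suppose that $\phi$ is
$\mathcal C^2$, strictly convex and super-linear, and that its gradient and
Hessian satisfy a certain integrability condition. His theorem states that, for
smooth enough $g$,
\begin{equation}\label{eq-main}
\Ent_{\mu_\phi}(e^g)\le\int\big\{x\cdot\nabla g(x)-\phi^*(\nabla\phi(x))
+\phi^*\big(\nabla\phi(x)-\nabla g(x)\big)\big\}\,e^{g(x)}\,d\mu_\phi(x).
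\end{equation}
We know of three routes to~\eqref{eq-main} or to its Euclidean form, which is
inequality~\eqref{eq-eucl} below.
\begin{itemize}
\item (Linearization.) Gentil differentiates the Pr\'ekopa--Leindler inequality.
The main work is to follow the maximizer in a sup-convolution and to control a
second order remainder on all of $\R^n$. Bolley, Gentil and
Guillin~\cite[Section~1]{BGG} differentiate the Borell--Brascamp--Lieb inequality
instead, under growth conditions. Cordero-Erausquin, Livshyts and
Rotem~\cite[Theorem~4.1]{CLR} obtain the Euclidean form for log-concave $e^g$
from the Pr\'ekopa--Leindler inequality and an approximation argument.
\item (Optimal transport.) One can combine Young's inequality with the
``above-tangent lemma'' for the entropy; see \cite{CE,CGH,AGK} and
\cite[formula~(4)]{BK}. The computation is short. It rests on Brenier's theorem,
on McCann's almost everywhere Monge--Amp\`ere equation, and on an integration by
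parts against the Alexandrov Laplacian of a convex function.
\item (Triangular transport.) The Knothe map~\cite{Kno} can replace the Brenier
map, as in Klartag~\cite{Kla} and Cordero-Erausquin and Gozlan~\cite{CG}. This is
the most elementary of the three routes. One inverts conditional distribution
functions, assembles the resulting monotone maps into a map that pushes one
measure onto the other, and integrates by parts using the equations that these
maps satisfy.
\end{itemize}

The purpose of this note is to prove~\eqref{eq-main} with less, for every
$\mathcal C^1$ convex super-linear potential and every $\mathcal C^1$ function
$g$ with $\int e^gd\mu_\phi<\infty$. In dimension one we substitute $y=x+u(x)$ in
an integral, where $u$ is the explicit solution of a first order \emph{linear}
differential equation, and we use $1+t\le e^t$. The substitution need not be
monotone and is not required to carry one measure to another, so nothing has to
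be inverted. In higher dimension no map is constructed: the one-dimensional case
says that a certain pointwise inequality survives the integration of one
variable. All of this takes place over a cube, and the sign of the integrand
in~\eqref{eq-main} lets the cube grow to $\R^n$ with no estimate at infinity.

The closest earlier work is Klartag's study of concentration on the
cube~\cite{Kla}. The expression in hypothesis~\eqref{eq-hyp} below, the use of a
cube, and the splitting of the gradient in an induction on the dimension all
appear there, in formula~(5) and Lemma~3.2. His Theorem~3.1, proved with the
Knothe map, implies our Lemma~\ref{lem}. What we add is the transport-free proof
of that lemma and the direct passage from it to~\eqref{eq-main}. Two other ideas
are borrowed. Carrying a pointwise hypothesis over to marginals is the scheme of
the textbook proof of the Pr\'ekopa--Leindler inequality. Solving a linear
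equation in place of a transport problem is the idea of Cabr\'e's proof of the
isoperimetric inequality~\cite{Cab} and of Brendle's proof of the logarithmic
Sobolev inequality on submanifolds~\cite{Bre}. Those proofs need elliptic theory
and a contact set; on an interval both can be dispensed with. None of the cited
results is used in our proof.

\medskip

Section~\ref{sec-main} contains the theorem and its complete proof, and
Section~\ref{sec-rem} comments on the hypotheses and on the link with the
Pr\'ekopa--Leindler inequality. Section~\ref{sec-app} shows how two known
consequences come out of the same argument.

\section{The inequality for convex potentials}

\subsection{The main theorem}\label{sec-main}

\begin{theorem}\label{thm}
Let $\phi$ be a $\mathcal C^1$ convex function on $\R^n$ with
$\int e^{-\phi}dx=1$ and $\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Let $g$ be
a $\mathcal C^1$ function on $\R^n$ with $\int e^gd\mu_\phi<\infty$, and set
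\[
D(x)=x\cdot\nabla g(x)-\phi^*(\nabla\phi(x))
+\phi^*\big(\nabla\phi(x)-\nabla g(x)\big).
\]
Then $D\ge0$ and
\[
\Ent_{\mu_\phi}(e^g)\le\int D\,e^g\,d\mu_\phi ,
\]
where the value $+\infty$ is allowed on both sides.
\end{theorem}

The condition $\int e^gd\mu_\phi<\infty$ is the one needed to define the entropy.
The theorem will follow from one lemma.

\begin{lemma}\label{lem}
Let $f,h,k$ be continuous functions on $\R^n$, with $f,h>0$ and $f$ of class
$\mathcal C^1$. Suppose that
\begin{equation}\label{eq-hyp}
f(x)\log\frac{h(y)}{f(x)}\le k(x)+(y-x)\cdot\nabla f(x)
\qquad\text{for all }x,y\in\R^n .
\end{equation}
Then for every cube $Q=[-R,R]^n$, $R>0$,
\begin{equation}\label{eq-concl}
\Big(\int_Qf\Big)\log\frac{\int_Qh}{\int_Qf}\le\int_Qk .
\end{equation}
\end{lemma}

\begin{proof}
Let $I=[-R,R]$. Suppose first that $n=1$, and put
\[
m=\frac{\int_Ik}{\int_If},\qquad
u(x)=\frac1{f(x)}\int_{-R}^x\big(mf(t)-k(t)\big)\,dt .
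\]
The function $u$ is $\mathcal C^1$, it vanishes at $\pm R$, and
$k+uf'=(m-u')f$. Hence~\eqref{eq-hyp} at $y=x+u(x)$ reads
$h(x+u(x))\,e^{u'(x)}\le e^mf(x)$. Since $1+u'\le e^{u'}$,
\[
\int_Ih=\int_Ih\big(x+u(x)\big)\big(1+u'(x)\big)\,dx\le e^m\int_If ,
\]
which is~\eqref{eq-concl}. The equality here is the chain rule for a primitive
of $h$ on $\R$. It only requires that $x\mapsto x+u(x)$ be $\mathcal C^1$ and fix
the endpoints of $I$.

Now let $n\ge2$ and assume the lemma in dimension $n-1$. Let $F,H,K$ be the
functions on $\R^{n-1}$ obtained by integrating $f,h,k$ over $I$ in the last
variable. They are continuous, $F$ and $H$ are positive, and, $I$ being compact,
$F$ is $\mathcal C^1$ with $\nabla F(a)=\int_I\nabla_af(a,t)\,dt$. Fix
$a,b\in\R^{n-1}$. By~\eqref{eq-hyp}, the three functions of one variable
\[
f(a,\cdot),\qquad h(b,\cdot),\qquad k(a,\cdot)+(b-a)\cdot\nabla_af(a,\cdot)
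\]
satisfy the hypothesis of the lemma on $\R$. The case $n=1$ therefore gives
\[
F(a)\log\frac{H(b)}{F(a)}\le K(a)+(b-a)\cdot\nabla F(a).
\]
This is~\eqref{eq-hyp} for $F,H,K$. The induction hypothesis and Fubini's theorem
yield~\eqref{eq-concl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By super-linearity the convex function $\phi^*$ is finite on $\R^n$, hence
continuous, and so $D$ is continuous. By convexity,
$\phi^*(\nabla\phi(x))=x\cdot\nabla\phi(x)-\phi(x)$. Writing out the definition
of $\phi^*$ in the last term of $D$, we find
\begin{equation}\label{eq-sup}
D(x)=\sup_{y\in\R^n}\big\{\phi(x)-\phi(y)
+(y-x)\cdot\big(\nabla\phi(x)-\nabla g(x)\big)\big\}.
\end{equation}
The choice $y=x$ shows that $D\ge0$. Take
\[
f=e^{g-\phi},\qquad h=e^{-\phi},\qquad k=(D-g)f .
\]
After division by $f(x)$, condition~\eqref{eq-hyp} becomes
\[
\phi(x)-\phi(y)-g(x)\le D(x)-g(x)+(y-x)\cdot\big(\nabla g(x)-\nabla\phi(x)\big),
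\]
which holds by~\eqref{eq-sup}. So Lemma~\ref{lem} applies, and its conclusion is
\begin{equation}\label{eq-cube}
\int_Qg\,e^g\,d\mu_\phi-\Big(\int_Qe^g\,d\mu_\phi\Big)
\log\frac{\int_Qe^g\,d\mu_\phi}{\mu_\phi(Q)}\le\int_QD\,e^g\,d\mu_\phi .
\end{equation}
Let $R\to\infty$. Then $\mu_\phi(Q)\to1$. The functions $e^g$, $De^g$ and
$1+ge^g$ are non-negative, so by monotone convergence each integral
in~\eqref{eq-cube} tends to the corresponding integral over $\R^n$. As
$0<\int e^gd\mu_\phi<\infty$, the theorem follows.
\end{proof}

\subsection{Remarks on the proof}\label{sec-rem}

\begin{remark}
The theorem also holds for locally Lipschitz $g$ with $\int e^gd\mu_\phi<\infty$.
Indeed, on a fixed cube the mollifications of $g$ converge uniformly to $g$, and
their gradients converge boundedly and almost everywhere to $\nabla g$. Since
$\phi^*$ is continuous, \eqref{eq-cube} passes to $g$ by dominated convergence.
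One then lets $R\to\infty$ as before.
\end{remark}

\begin{remark}
The convexity of $\phi$ served only to obtain~\eqref{eq-sup}. If it is dropped
from the hypotheses of Theorem~\ref{thm}, the statement and its proof remain
valid once $\phi^*(\nabla\phi(x))$ is replaced by $x\cdot\nabla\phi(x)-\phi(x)$
in the definition of $D$.
\end{remark}

\begin{remark}
Lemma~\ref{lem} is a first order form of the Pr\'ekopa--Leindler inequality, a
point of view found in~\cite[Sections~2 and~4]{Kla}. That inequality says that if
$0<s<1$ and non-negative measurable functions satisfy
$v_0(x)^{1-s}v_1(y)^s\le w((1-s)x+sy)$ for all $x,y$, then
$(\int v_0)^{1-s}(\int v_1)^s\le\int w$. To see the link, assume~\eqref{eq-hyp},
take $x,y\in Q$ and let $z=(1-s)x+sy$. Since $\nabla\log f$ and $k/f$ are
uniformly continuous on $Q$,
\[
f(x)^{1-s}h(y)^s\le f(z)\,e^{sk(z)/f(z)+o(s)}\qquad(s\to0),
\]
uniformly in $x,y\in Q$. Hence
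$(\int_Qf)^{1-s}(\int_Qh)^s\le e^{o(s)}\int_Qfe^{sk/f}$, and the terms of order
$s$ give~\eqref{eq-concl} again. Thus working on a cube also removes the need for
the remainder estimate in the method of~\cite{Gen}.
\end{remark}

\section{Applications}\label{sec-app}

\subsection{Application to uniformly convex potentials}

Formula~\eqref{eq-sup} turns a modulus of convexity of $\phi$ into a modified
logarithmic Sobolev inequality of the kind obtained in~\cite{BL,CGH}.

\begin{corollary}
Let $\phi$ and $g$ be as in Theorem~\ref{thm}. Suppose that a function
$c:\R^n\to[0,\infty)$ satisfies
$\phi(y)\ge\phi(x)+(y-x)\cdot\nabla\phi(x)+c(x-y)$ for all $x,y\in\R^n$. Then
\[
\Ent_{\mu_\phi}(e^g)\le\int c^*(\nabla g)\,e^g\,d\mu_\phi .
\]
\end{corollary}

\begin{proof}
By~\eqref{eq-sup},
$D(x)\le\sup_y\{(x-y)\cdot\nabla g(x)-c(x-y)\}=c^*(\nabla g(x))$.
\end{proof}

If $\phi$ is $\mathcal C^2$ with $\mathrm{Hess}\,\phi\ge\lambda\,\mathrm{Id}$ for
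some $\lambda>0$, one can take $c(z)=\lambda\|z\|^2/2$, so that
$c^*(\xi)=\|\xi\|^2/(2\lambda)$. This is the Bakry--\'Emery inequality on
$\R^n$~\cite{BE}, which contains that of Gross.

\subsection{Application to the Lebesgue measure}

Another choice of $f,h,k$ in Lemma~\ref{lem} gives the Euclidean form of the
inequality, for which see \cite{AGK} and \cite[Section~3.2]{Gen}.

\begin{corollary}
Let $\phi$ be as in Theorem~\ref{thm} and let $\lambda>0$. If $g$ is
$\mathcal C^1$ and both $e^g$ and $ge^g$ are Lebesgue integrable, then
\begin{equation}\label{eq-eucl}
\Ent_{dx}(e^g)\le-n\log(\lambda e)\int e^g\,dx
+\int\phi^*(-\lambda\nabla g)\,e^g\,dx .
\end{equation}
\end{corollary}

\begin{proof}
By the definition of $\phi^*$, condition~\eqref{eq-hyp} holds for
\[
f=e^g,\qquad h(y)=e^{-\phi(y/\lambda)},\qquad
k=\big(\phi^*(-\lambda\nabla g)-g\big)f+x\cdot\nabla f .
\]
Let $\sigma(R)$ be the integral of $f$ over the boundary of $Q=[-R,R]^n$. The
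divergence theorem gives $\int_Qx\cdot\nabla f=R\,\sigma(R)-n\int_Qf$. Since
$\int_0^\infty\sigma(R)\,dR=\int f<\infty$, we have $R\,\sigma(R)\to0$ along some
sequence $R\to\infty$. Pass to the limit in~\eqref{eq-concl} along this sequence,
using $\int h=\lambda^n$ on the left and the lower bound $\phi^*\ge-\phi(0)$ on
the right. With $M=\int e^gdx$, the result is
\[
M\log\frac{\lambda^n}{M}\le\int\phi^*(-\lambda\nabla g)\,e^g\,dx
-\int g\,e^g\,dx-nM ,
\]
which is~\eqref{eq-eucl}.
\end{proof}

\noindent{\small Numbered statements and formulas of other papers are quoted from
their arXiv versions.}

\end{document}
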